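# The Exact Stepsize Threshold of the General Inertial Proximal Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general inertial proximal splitting algorithm (GIPSA) minimizes the sum of an $L$-smooth convex function and a closed convex function on a Hilbert space. It uses a stepsize $\lambda$ and two inertia parameters $\alpha,\beta$. Johnstone and Moulin gave sufficient conditions for square summability of its increments and weak convergence of its iterates. We characterize a threshold $s^*(\alpha,\beta)$ such that, for constant parameters, their conclusions hold on every problem if and only if $\lambda L<s^*$. Below the threshold the parameters may also vary slowly, and the objective gap is $o(1/k)$ when a minimizer exists. Above it the method cycles on a finite-dimensional problem.

We then evaluate the threshold. It equals $2(1+\beta)/(1+2\alpha)$ exactly when $6\alpha\ge\beta^2+3\beta-1$. For all other parameters a closed formula gives it within a factor $25/24$. In particular $s^*\sim 8(1-\beta)/(1-2\alpha)^2$ as $\beta\to1$ with $\alpha<1/2$ fixed.

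## 1 Introduction

We study the problem
$$\underset{x\in\mathcal H}{\text{minimize}}\quad F(x)=f(x)+g(x)\tag{1}$$
on a real Hilbert space $\mathcal H$. Here $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, closed and convex. The lasso and smooth minimization over a convex set are standard examples.

### 1.1 Background

Given $x^0,x^1\in\mathcal H$, write $\Delta_k=x^k-x^{k-1}$. GIPSA [11, 8] computes, for $k\ge1$,
$$y^k=x^k+\beta_k\Delta_k,\qquad z^k=x^k+\alpha_k\Delta_k,\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}\big(y^k-\lambda_k\nabla f(z^k)\big).\tag{2}$$
It contains the proximal heavy ball method ($\alpha_k=0$) and inertial forward-backward splitting ($\alpha_k=\beta_k$).

Put $s_k=\lambda_kL$. The main theorem of Johnstone and Moulin [8, Theorem 1] assumes that $s_k$ is nondecreasing, $\sup s_k<2$, $\sup\beta_k<1$, $0\le\alpha_k\le1$, and
$$\alpha_ks_k\le\beta_k,\qquad 2-s_k(1-\alpha_k)-\beta_k-\beta_{k+1}\ge\epsilon>0.\tag{3}$$
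For $F$ bounded below, it concludes that $\sum\|\Delta_k\|^2<\infty$, that $\operatorname{dist}(0,\partial F(x^k))\to0$, and that the iterates converge weakly if a minimizer exists. For constant parameters, (3) limits $\lambda L$ to
$$\min\{\beta/\alpha,\ 2(1-\beta)/(1-\alpha)\},\tag{4}$$
where a fraction with zero denominator is read as $+\infty$.

Other sufficient conditions appear in [11]. For $\alpha=0$ and $\lambda L<2(1-\beta)$, rates of order $1/k$ were proved in [4] for $g=0$ and in [17] for composite problems. Upadhyaya et al. [18] computed regions for the smooth and proximal heavy ball methods by a numerical search for Lyapunov functions. Their region becomes slightly smaller when $g$ is present.

Much more is known when $g=0$. Goujaud et al. mapped convergence and cycling numerically [5] and constructed cycles on the roots of unity [6]. For strongly convex $f$ and constant parameters, Pasechnyuk-Vilensky and Takáč [15, 16] characterize the worst-case linear rate exactly. They show that stability on quadratics suffices for convergence if $\alpha\ge1/2$, if $\alpha=\beta$, or if $\alpha=0$ and $\beta\le(\sqrt{13}-3)/2$. They also determine when planar cycles are absent. Hernanz [7] found the optimal asymptotic rate of the heavy ball method in the same setting. These exact results use both strong convexity and smoothness of the whole objective, and Prob. (1) has neither.

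### 1.2 Contributions

**Global analysis.** We replace (4) by a necessary and sufficient condition $\lambda L<s^*(\alpha,\beta)$, with the critical stepsize itself also decided (Theorems 1 and 2). The sufficient part covers slowly varying parameters, without monotone stepsizes, as well as every sequence allowed by [8]. It also gives the rate $o(1/k)$, which was anticipated without proof in [8].

**Value of the threshold.** Theorem 3 determines exactly when stability on quadratics implies convergence on all composite problems. Elsewhere it locates $s^*$ within a factor $25/24$. The threshold exceeds (4) by a factor tending to $4$ for $\alpha=0$ and $\beta\to1$, and by an unbounded factor for $\alpha=1/2$.

Several of our tools are borrowed.

- The multipliers are those of O'Shea, Zames and Falb [19], brought to optimization in [10]. Kharitenko and Scherer [9] proved their exactness for one slope-restricted nonlinearity when the dimension is free.
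- The construction of cycles follows [6].
- The multipliers $1-\bar w$ and $1-\bar w+\mu(1-w^2)$ that we use for $f$ appear in [16, Prop. 4.9]. Smooth certificates are converted into composite ones, for other methods, in [3].
- Our continuation in the stepsize is a variant of the homotopy in [12].
- The passage from square summability to weak convergence follows [1, 13, 8].

The new ingredients are a descent estimate that needs neither strong convexity nor a minimizer (Lemmas 1 and 2), the treatment of the critical stepsize, and explicit multipliers for $g$.

Section 2 defines $s^*$. Section 3 states the results and Section 4 tabulates some values. The proofs are in Sections 5–7.

## 2 Preliminaries

### 2.1 Notation and Assumptions

**Assumption 1.** The function $f:\mathcal H\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $F^*=\inf F>-\infty$.

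The solution set $X^*$ may be empty. The parameters $p_k=(\alpha_k,\beta_k,s_k)$ lie in $\Theta=[0,\infty)\times[0,1)\times(0,\infty)$, which carries the maximum norm $|\cdot|$. Dividing $F$ by $L$, **we take $L=1$ from now on**, so $\lambda_k=s_k$. For $k\ge2$ put
$$e_k=F(x^k)-F^*+\|\Delta_k\|^2 .$$
The letter $C$ denotes constants that may change from line to line. They do not depend on $\mathcal H$, $f$, $g$ or the initial points.

### 2.2 Properties of the Iterates

Define
$$u^k=\nabla f(z^k),\qquad v^{k+1}=\frac{\beta_k\Delta_k-\Delta_{k+1}}{s_k}-u^k\in\partial g(x^{k+1}).\tag{5}$$
We use the standard bounds [2, Thm. 18.15]
$$\tfrac12\|\nabla f(y)-\nabla f(z)\|^2\le f(y)-f(z)-\langle\nabla f(z),y-z\rangle\le\tfrac12\|y-z\|^2.\tag{6}$$
Taking $z=z^k$ and using (5) gives, for every $x$,
$$F(x^{k+1})-F(x)\le\frac1{s_k}\langle\beta_k\Delta_k-\Delta_{k+1},x^{k+1}-x\rangle+\tfrac12\|\Delta_{k+1}-\alpha_k\Delta_k\|^2.\tag{7}$$

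For $k\ge2$ and $\tau\in(0,1]$, convexity gives $g(x^k+\tau\Delta_{k+1})\le g(x^k)+\tau\langle v^{k+1},\Delta_{k+1}\rangle$. Also $\|\nabla f(x^k)-u^k\|\le\alpha_k\|\Delta_k\|$. So (6) with $z=x^k$ yields
$$F(x^k+\tau\Delta_{k+1})-F(x^k)\le-\tau\Big(\frac1{s_k}-\frac\tau2\Big)\|\Delta_{k+1}\|^2+\tau\Big(\frac{\beta_k}{s_k}+\alpha_k\Big)\|\Delta_k\|\|\Delta_{k+1}\|.\tag{8}$$
Let the $p_k$ lie in a compact subset of $\Theta$. A small fixed $\tau$ and $F\ge F^*$ give $\|\Delta_{k+1}\|^2\le Ce_k$. Then $\tau=1$ gives
$$F(x^{k+1})-F(x^k)\le C(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2),\qquad e_{k+1}\le Ce_k.\tag{9}$$

### 2.3 Multipliers and the Threshold

Throughout, $w=e^{i\theta}$, $c=\cos\theta$ and $t=1-c$. Given $\alpha$ and $\beta$, put
$$Z=1+\alpha-\alpha\bar w,\qquad P=(1-w)(1-\beta\bar w),\qquad\Gamma=-w\bar P=(1-w)(1-\beta w).$$
Let $\mathbb J=(\mathbb Z\setminus\{0\})\cup\{\infty\}$. A *multiplier* is a function
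$$M(w)=\mu_\infty+\sum_{j\in\mathbb Z\setminus\{0\}}\mu_j(1-w^{-j})\tag{10}$$
with nonnegative summable weights $(\mu_j)_{j\in\mathbb J}$.

**Definition.** A number $s>0$ is *certified* if there are multipliers $M\not\equiv0$ and $N$ such that
$$s\,|ZM-wN|^2\le4\operatorname{Re}(M)\operatorname{Re}(\Gamma N)\qquad\text{for all }|w|=1.\tag{11}$$
The *threshold* $s^*(\alpha,\beta)$ is the supremum of the certified numbers. We write $\Omega=\{(\alpha,\beta,s)\in\Theta:s<s^*(\alpha,\beta)\}$.

### 2.4 Properties of Test Pairs

Fix $(\alpha,\beta,s)\in\Theta$. A *test pair* consists of finitely supported sequences $X,U$ in some Euclidean space, indexed by $\mathbb Z$ or by $\mathbb Z/K\mathbb Z$. Write $\dot X_k=X_k-X_{k-1}$ and $\|X\|^2=\sum_k\|X_k\|^2$. In imitation of (2) and (5), set
$$Q_k=X_k+\alpha\dot X_k-U_k,\qquad V_{k+1}=(\beta\dot X_k-\dot X_{k+1})/s-U_k,\tag{12}$$
$$A_j=\sum_k\langle U_k,Q_k-Q_{k-j}\rangle,\qquad B_j=\sum_k\langle V_k,X_k-X_{k-j}\rangle.$$
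For $j=\infty$ the shifted terms are read as zero. The numbers $A_j,B_j$ add under orthogonal sums of test pairs.

By (12),
$$A_\infty+B_\infty+\|U\|^2=\sum_k\langle U_k,\alpha\dot X_k-\dot X_{k+1}\rangle+\frac1s\sum_k\langle\beta\dot X_k-\dot X_{k+1},X_{k+1}\rangle.$$
Since $\sum_k\langle\dot X_k,X_k\rangle=\frac12\|\dot X\|^2$, the last sum is at most $\frac{3\beta-1}2\|\dot X\|^2$. Hence
$$A_\infty+B_\infty+\tfrac12\|U\|^2\le\Big(\frac{(1+\alpha)^2}2+\frac1s\Big)\|\dot X\|^2.\tag{13}$$

Let $M,N$ be multipliers with weights $\mu_j,\nu_j$. For a test pair on $\mathbb Z$ with values in $\mathbb C=\mathbb R^2$, put $\hat X=\sum_kX_kw^{-k}$. Then $\hat Q=Z\hat X-\hat U$ and $w\hat V=P\hat X/s-\hat U$. Parseval's identity gives
$$\sum_{j\in\mathbb J}(\mu_jA_j+\nu_jB_j)=\frac1{2\pi}\int_{-\pi}^\pi\Phi_{M,N}(w;\hat X,\hat U)\,d\theta,\tag{14}$$
where
$$\Phi_{M,N}(w;\xi,\eta)=-\frac{\operatorname{Re}(\Gamma N)}s|\xi|^2+\operatorname{Re}\big[(ZM-wN)\xi\bar\eta\big]-\operatorname{Re}(M)|\eta|^2.$$

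## 3 Main Results

### 3.1 Global Convergence Below the Threshold

**Theorem 1.** Suppose Assumption 1 holds and all $p_k$ lie in a compact set $\mathcal K\subset\Theta$. Assume one of the following.

**(A)** $\mathcal K\subset\Omega$ and $|p_{k+1}-p_k|\le\delta$ for all $k$, where $\delta>0$ is a sufficiently small number depending only on $\mathcal K$.

**(B)** With $\kappa_k=\beta_k-\alpha_ks_k$, there is $\epsilon>0$ such that for all $k$
$$\frac{2-s_k-|\kappa_k|}{s_k}-\alpha_{k+1}^2-\frac{|\kappa_{k+1}|}{s_{k+1}}\ge\epsilon.\tag{15}$$

Then the iterates of (2) have these properties.

(i) $\sum_{k\ge m}\|\Delta_k\|^2\le Ce_m<\infty$ for all $m\ge2$, where $C$ depends only on $\mathcal K$ (and on $\epsilon$ under (B)).

(ii) $\operatorname{dist}(0,\partial F(x^k))\to0$.

(iii) If $X^*\ne\emptyset$, then $x^k$, $y^k$ and $z^k$ converge weakly to the same point of $X^*$.

(iv) If $X^*\ne\emptyset$, then $F(x^k)-F^*=o(1/k)$ and $\sum_kk\|\Delta_k\|^2<\infty$.

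*Proof.* See Sec. 5.

The set $\Omega$ is relatively open in $\Theta$ (Remark 2). So, after finitely many steps, (A) holds for any parameter sequence converging to a point of $\Omega$.

Condition (B) is a small refinement of the energy argument of [8], and it contains the hypotheses of [8, Theorem 1]. Under those hypotheses $\kappa_k\ge0$ and
$$\alpha_{k+1}^2+\kappa_{k+1}/s_{k+1}\le\beta_{k+1}/s_{k+1}\le\beta_{k+1}/s_k.$$
By (3), the left side of (15) is then at least $\epsilon/2$.

### 3.2 Failure at and Above the Threshold

**Theorem 2.** Let $p_k=(\alpha,\beta,s)\in\Theta$ for all $k$.

(a) If $s>s^*(\alpha,\beta)$, there are polytopes $\mathcal Q,\mathcal X$ in some $\mathbb R^n$ such that GIPSA has a nonconstant periodic orbit for $f=\frac12\operatorname{dist}(\cdot,\mathcal Q)^2$ and $g$ the indicator function of $\mathcal X$.

(b) If $s=s^*(\alpha,\beta)$, there are a problem on a separable Hilbert space satisfying Assumption 1 and initial points for which $\sum_k\|\Delta_k\|^2=\infty$.

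*Proof.* See Sec. 6.

Together, the two theorems give the exact form of [8, Theorem 1] for constant parameters.

**Corollary 1.** Fix $\alpha\ge0$, $\beta\in[0,1)$ and $\lambda,L>0$. Statements (i)–(iii) hold for all problems satisfying Assumption 1 and all initial points if and only if $\lambda L<s^*(\alpha,\beta)$.

### 3.3 Explicit Conditions

Put $d=1-\beta$, $\gamma=1-3\alpha+\alpha\beta$, and
$$\varrho(t)=\frac{2\alpha t^2+\gamma t-d}{t(d^2+2\beta t)},\qquad t_K=1-\cos\frac{2\pi}K\quad(K\ge2).$$
Let $\sigma_K=1/\varrho(t_K)$ if $\varrho(t_K)>0$, and $\sigma_K=\infty$ otherwise. In particular $\sigma_2=2(1+\beta)/(1+2\alpha)$, which is the stability limit on quadratics.

**Theorem 3.** Let $\alpha\ge0$ and $0\le\beta<1$. Then $s^*\le\sigma_K$ for all $K\ge2$, and the following hold.

(a) $s^*=\dfrac{2(1+\beta)}{1+2\alpha}$ if and only if
$$6\alpha\ge\beta^2+3\beta-1.\tag{16}$$

(b) If (16) fails, then $S\le s^*\le\frac{25}{24}S$, where
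$$S=d\,\frac{4\beta+\gamma d+2\sqrt{2(1+\beta)(\beta-\alpha d)}}{\gamma^2+8\alpha d}.\tag{17}$$
For fixed $\alpha<1/2$ and $\beta\to1$, we have $s^*\sim S\sim8(1-\beta)/(1-2\alpha)^2$.

(c) For every $K\ge3$, the equality $s^*=\sigma_K$ holds on a nonempty open set of pairs $(\alpha,\beta)$.

*Proof.* See Sec. 7.

For the proximal heavy ball method, the threshold is $2(1+\beta)$ when $\beta\le(\sqrt{13}-3)/2$. For larger $\beta$, (17) gives convergence whenever
$$\lambda L<(1-\beta)\big(\sqrt{1+\beta}+\sqrt{2\beta}\big)^2.$$
For $\alpha=\beta$, condition (16) always holds.

### 3.4 Discussion of the General Case

Part (c) shows that the threshold has infinitely many algebraic pieces. When (16) fails, the exact description is the variational one in (11), and we do not claim that $s^*=\min_K\sigma_K$ everywhere.

Under (A), the constants $\delta$ and $C$ come from compactness and are not explicit. For rapidly varying parameters, (B) is only sufficient. As in [8, Theorem 1], sequences with $\beta_k\to1$ are not covered.

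## 4 Numerical Values

The table evaluates the formulas above. The intervals use $S$ together with $\sigma_4$, $\sigma_{10}$ and $\sigma_6$ respectively, rounded outward.

| $\alpha$ | $\beta$ | Limit (4) from [8] | Threshold $s^*$ |
|---|---|---|---|
| 0 | 0.3 | 1.4 | 2.6 |
| 0 | 0.5 | 1 | in [2.474, 2.5] |
| 0 | 0.9 | 0.2 | in [0.739, 0.743] |
| 0.3 | 0.9 | 2/7 | in [1.929, 1.937] |
| 0.5 | 0.9 | 0.4 | 1.9 |
| 0.9 | 0.9 | 1 | 19/14 |

## 5 Proof of Theorem 1

We need two lemmas. The first makes the inequality (11) strict.

**Lemma 1.** If $(\alpha,\beta,s)\in\Omega$, there are nonnegative summable weights $\mu_j,\nu_j$ and $\epsilon>0$ such that every test pair on $\mathbb Z$ satisfies
$$\sum_{j\in\mathbb J}(\mu_jA_j+\nu_jB_j)\le-\epsilon\|\dot U\|^2.\tag{18}$$

*Proof.* Let $M,N$ certify some $s'>s$. The function $\operatorname{Re}M=\mu_\infty+\sum\mu_j(1-\cos j\theta)$ has finitely many zeros, and $\operatorname{Re}(M)/t$ is bounded away from zero near $w=1$. By (11) and continuity, $\operatorname{Re}(\Gamma N)\ge0$ everywhere. Therefore
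$$\Phi_{M,N}\le-(1-s/s')\operatorname{Re}(M)|\eta|^2.$$
Let $M_0=1-\bar w$. Since $Z-w=(1-w)(1-\alpha\bar w)$,
$$\Phi_{M_0,M_0}=t\Big[-\frac{2(1-\beta c)}s|\xi|^2+2\operatorname{Re}\big((1-\alpha\bar w)\xi\bar\eta\big)-|\eta|^2\Big]\le t\,\omega(w)|\eta|^2,$$
where
$$\omega(w)=\frac{s|1-\alpha\bar w|^2}{2(1-\beta c)}-1.$$

We claim that $\omega(w_0)<0$ at every zero $w_0\ne1$ of $\operatorname{Re}M$. If there is such a zero, then $\mu_\infty=0$, and $w_0^j=1$ whenever $\mu_j>0$. Thus $M(w_0)=0$ and $M(w_0w)=M(w)$. By (11), $N(w_0)=0$, so also $N(w_0w)=N(w)$.

Near $w=1$, (11) gives $s'|Z-wN/M|^2\le4|\Gamma||N/M|$. Hence $N/M\to1$ as $w\to1$. Choose $w_n\to1$ with $M(w_n)/|M(w_n)|\to e^{i\phi}$. Apply (11) at $w_0w_n$ and at $w_0\bar w_n$, divide by $|M(w_n)|^2$, and pass to the limit:
$$s'|Z(w_0)-w_0|^2\le4\cos\phi\,\operatorname{Re}\big(e^{\pm i\phi}\Gamma(w_0)\big).$$
The average of the two right sides is $4\cos^2\phi\operatorname{Re}\Gamma(w_0)$. Moreover,
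$$|Z-w|^2=2t|1-\alpha\bar w|^2,\qquad\operatorname{Re}\Gamma=t(1-\beta-2\beta c)\le t(1-\beta c).$$
It follows that $\omega(w_0)\le s/s'-1<0$, as claimed.

So $\omega$ is uniformly negative near these zeros, while $\operatorname{Re}(M)/t$ is bounded away from zero elsewhere. For large $\tau$, the pair $(\tau M+M_0,\tau N+M_0)$ therefore has $\Phi\le-2\epsilon t|\eta|^2$ for some $\epsilon>0$. Since $2t=|1-\bar w|^2$, applying (14) to each coordinate proves (18). ∎

The second lemma turns (18) into descent over long blocks of iterations.

**Lemma 2.** For each $p=(\alpha,\beta,s)\in\Omega$ there is an integer $J\ge1$ with the following property. For any run of (2) under Assumption 1, if $J+2\le m<n$ and $|p_k-p|\le1/J$ for $m-J\le k\le n+J$, then
$$F(x^n)-F(x^m)\le-\frac1J\sum_{k=m+1}^n\|\Delta_k\|^2+J(W_m+W_n),\qquad W_i=\sum_{|k-i|\le J}\|\Delta_k\|^2.\tag{19}$$

*Proof.* Suppose that for every $J$ some run and some $m,n$ violate (19). We suppress their dependence on $J$.

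*Step 1: a limiting average.* Let $\Sigma=\sum_{k=m+1}^n\|\Delta_k\|^2$. For large $J$, (9) gives $F(x^n)-F(x^m)\le C(\Sigma+W_m)$. Since (19) fails, $\Sigma>0$ for large $J$, and $(W_m+W_n)/\Sigma\to0$.

Call a quantity $\phi_k$, defined along each of these runs, *local* if
$$|\phi_k|\le C\sum_{|i-k|\le R}\|\Delta_i\|^2\qquad(m-J+R\le k\le n+J-R)$$
for all large $J$, with $C$ and $R$ independent of $J$. Taking limits in $J$ along a fixed free ultrafilter, define
$$\mathbb E\phi_k=\lim_J\frac1\Sigma\sum_{k=m+1}^n\phi_k.$$
This functional on local quantities is linear and positive, and $\mathbb E\|\Delta_k\|^2=1$. It is invariant under shifts of $k$, because the boundary terms are $O(W_m+W_n)$.

*Step 2: convexity gaps.* Put $q^k=z^k-u^k$ and
$$a(i,k)=f(z^i)-f(z^k)-\langle u^k,z^i-z^k\rangle-\tfrac12\|u^i-u^k\|^2,$$
$$b(i,k)=g(x^i)-g(x^k)-\langle v^k,x^i-x^k\rangle.$$
Both are nonnegative, by (6) and (5). Expanding gives
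$$b(i,k')+b(i',k)-b(i,k)-b(i',k')=\langle v^k-v^{k'},x^i-x^{i'}\rangle.$$
The same identity holds with $(a,u,q)$ in place of $(b,v,x)$.

By (5) and the Lipschitz property, increments of $u,q,v$ are bounded by multiples of nearby increments of $x$. The case $i'=k$, $k'=i$ of the identity then shows that $a(k-j,k)$ and $b(k-j,k)$ are local for each fixed $j\in\mathbb Z$. Let $a_j,b_j\ge0$ be their values under $\mathbb E$. The identity gives
$$\mathbb E\langle v^k-v^{k-l},x^{k-j}-x^{k-j-l}\rangle=b_{j+l}+b_{j-l}-2b_j,$$
and likewise for $(a,u,q)$.

*Step 3: the gradient increments vanish on average.* Fix $l\ge1$. Consider the test pair
$$X_k=x^k-x^{k-l},\qquad U_k=u^k-u^{k-l}\qquad(m<k\le n),$$
extended by zero. Its sequences $X,U,Q,V$ have norm $O(\sqrt\Sigma)$. The sequences $Q$ and $V$ differ in norm by $o(\sqrt\Sigma)$ from the truncations of $q^k-q^{k-l}$ and $v^k-v^{k-l}$. This is because the parameters are within $1/J$ of $p$ and the boundary terms are negligible. Hence
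$$\lim_J\frac{B_\infty}\Sigma=b_l+b_{-l},\qquad\lim_J\frac{B_j}\Sigma=2b_j+(b_l-b_{l+j})+(b_{-l}-b_{j-l}),\tag{20}$$
and likewise for $A$ and $a$.

Since $\lim_J\|\dot X\|^2/\Sigma=\mathbb E\|\Delta_k-\Delta_{k-l}\|^2\le4$, inequality (13) gives
$$a_l+a_{-l}+b_l+b_{-l}+\tfrac12\mathbb E\|u^k-u^{k-l}\|^2\le C,\tag{21}$$
with $C$ **independent of $l$**.

Divide (18) by $\Sigma$ and take the limit in $J$. The limit passes through the sum over $j$, because $A_j/\Sigma$ and $B_j/\Sigma$ are bounded uniformly in $j$ and large $J$. Then average over $l=1,\dots,T$.

By (21), the averages of the parenthesized differences in (20) are bounded uniformly in $j$ and $T$. For each fixed $j$ they telescope and tend to zero as $T\to\infty$. The other terms in (20) are nonnegative. Writing $\dot u^k=u^k-u^{k-1}$, dominated convergence gives
$$\frac1T\sum_{l=1}^T\mathbb E\|\dot u^k-\dot u^{k-l}\|^2\to0.$$
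On the other hand,
$$\|\dot u^k\|^2\le\frac2T\sum_{l=1}^T\|\dot u^k-\dot u^{k-l}\|^2+\frac2{T^2}\|u^{k-1}-u^{k-T-1}\|^2.$$
Apply $\mathbb E$, use (21), and let $T\to\infty$. We obtain $\mathbb E\|\dot u^k\|^2=0$.

*Step 4: descent.* The quantity $r_k=f(x^k)-f(z^k)-\langle u^k,x^k-z^k\rangle$ is local by (6). The subgradient inequalities for $f$ at $z^{k+1}$ and for $g$ at $x^{k+1}$ give
$$F(x^{k+1})-F(x^k)\le\frac1{s_k}\langle\beta_k\Delta_k-\Delta_{k+1},\Delta_{k+1}\rangle+\langle\dot u^{k+1},x^{k+1}-z^k\rangle+r_{k+1}-r_k.$$
By Step 3 and the Cauchy–Schwarz inequality, $\mathbb E$ of the right side is at most $-(1-\beta)/s$. Thus $\lim_J[F(x^n)-F(x^m)]/\Sigma<0$. But this ratio exceeds $-1/J$ because (19) fails, which is a contradiction. ∎

### Proof of statement (i)

Assume (B). By (7) with $x=x^k$, the energy
$$F(x^k)+\tfrac12\big(\alpha_k^2+|\kappa_k|/s_k\big)\|\Delta_k\|^2$$
decreases at step $k$ by at least $\frac\epsilon2\|\Delta_{k+1}\|^2$. Summing proves (i).

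Assume (A). Choose $s_0>0$ with $s_0\le s$ and $s_0(\alpha+\frac12)<1-\beta$ for all $(\alpha,\beta,s)\in\mathcal K$. The set
$$\mathcal K'=\{(\alpha,\beta,s'):(\alpha,\beta,s)\in\mathcal K,\ s_0\le s'\le s\}$$
is a compact subset of $\Omega$. Cover it by finitely many balls with centers $p\in\mathcal K'$ and radii $1/(2J(p))$, where $J(p)$ comes from Lemma 2. Let $J$ be the largest of these integers, and put
$$T=J\big(2J(2J+1)+1\big),\qquad\delta=\frac1{2J(T+2J)}.$$
For parameters in $\mathcal K'$ with increments at most $\delta$, (19) then holds on every block $[i,i+T]$ with $i\ge J+2$.

First take such a run with $\sum\|\Delta_k\|^2<\infty$. Sum (19) over the blocks with $m+J\le i\le n$, use $F\ge F^*$, and let $n\to\infty$. Every $k\ge m+J+T$ is counted in $T$ blocks, so
$$\frac TJ\sum_{k\ge m+J+T}\|\Delta_k\|^2\le\sum_{i=m+J}^{m+J+T-1}e_i+2J(2J+1)\sum_{k\ge m}\|\Delta_k\|^2.$$
The choice of $T$ and (9) now give
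$$\sum_{k\ge m}\|\Delta_k\|^2\le C\sum_{i=m}^{m+J+T}e_i\le Ce_m.$$

For an arbitrary run satisfying (A), fix $n\ge m$. Replace $p_k$ for $k>n$ by
$$\big(\alpha_n,\ \beta_n,\ \max\{s_0,\ s_n-(k-n)\delta\}\big)\in\mathcal K'.$$
These parameters are eventually constant, and $1/s_0-1/2>\beta_n/s_0+\alpha_n$. By (8) with $\tau=1$, the modified run has square summable increments. The bound just proved applies to it, so $\sum_{k=m}^n\|\Delta_k\|^2\le Ce_m$ for the original run. Let $n\to\infty$.

### Proof of statements (ii)–(iv)

By (5), the subgradient $\nabla f(x^{k+1})+v^{k+1}$ has norm at most $C(\|\Delta_k\|+\|\Delta_{k+1}\|)$. This proves (ii).

Fix $x^*\in X^*$. Put $\varphi_k=\frac12\|x^k-x^*\|^2$ and $\chi_k=\varphi_k-\varphi_{k-1}$. Since $\langle\Delta_k,x^k-x^*\rangle=\chi_k+\frac12\|\Delta_k\|^2$, inequality (7) gives
$$s_k\big(F(x^{k+1})-F^*\big)+\chi_{k+1}\le\beta_k\chi_k+C(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2).$$
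Taking positive parts, and using (i) and $\sup\beta_k<1$, we get $\sum_{k\ge m}[\chi_k]_+\le C(\varphi_m+e_m)$. Since $\varphi_k\ge0$,
$$\sum_{k\ge m}|\chi_k|\le\varphi_{m-1}+2\sum_{k\ge m}[\chi_k]_+<\infty.$$
Thus $\varphi_k$ converges. Summing the recursion for $\chi_k$ now gives
$$\sum_{k\ge2}e_k<\infty.\tag{22}$$

In particular $F(x^k)\to F^*$. By weak lower semicontinuity, every weak sequential cluster point of $(x^k)$ lies in $X^*$. Opial's lemma [14] states that this property, together with convergence of $\|x^k-x^*\|$ for each $x^*\in X^*$, implies weak convergence to a point of $X^*$. Since $\Delta_k\to0$, (iii) follows.

Finally, (i) and (9) give $e_n\le Ce_m$ for all $n\ge m$. Hence $ne_n\le C\sum_{m\ge n/2}e_m\to0$. Summing (i) over $m$ and using (22) gives $\sum k\|\Delta_k\|^2<\infty$. ∎

## 6 Proof of Theorem 2

The next lemma turns a periodic test pair into an orbit.

**Lemma 3.** Suppose a test pair on $\mathbb Z/K\mathbb Z$ has nonconstant $X$, and $A_j,B_j\ge0$ for all integers $j$. Then GIPSA with parameters $(\alpha,\beta,s)$ has an orbit as in Theorem 2(a). Along this orbit, $\|\Delta_k\|=\|\dot X\|$ and $\|u^k\|=\|U\|$ for all $k$.

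*Proof.* Put $\mathbf X_k=(X_k,\dots,X_{k+K-1})$, and define $\mathbf U_k,\mathbf Q_k,\mathbf V_k$ in the same way. Let $\mathcal X$ and $\mathcal Q$ be the convex hulls of the $\mathbf X_k$ and of the $\mathbf Q_k$. We have
$$\langle\mathbf U_k,\mathbf Q_k-\mathbf Q_{k-j}\rangle=A_j\ge0,\qquad\langle\mathbf V_k,\mathbf X_k-\mathbf X_{k-j}\rangle=B_j\ge0.$$
So $\mathbf U_k$ is an outward normal to $\mathcal Q$ at $\mathbf Q_k$, and $\mathbf V_k\in\partial g(\mathbf X_k)$. The point $\mathbf X_k+\alpha\dot{\mathbf X}_k=\mathbf Q_k+\mathbf U_k$ projects onto $\mathcal Q$ at $\mathbf Q_k$, so the gradient of $f$ there is $\mathbf U_k$. By (12), $x^k=\mathbf X_k$ satisfies (2). ∎

### Proof of statement (a)

For a test pair on $\mathbb Z$, we have $A_j=A_\infty$ and $B_j=B_\infty$ for large $|j|$. Thus $(A,B)$ is a pair of continuous functions on the one-point compactification $\mathbb J$. These pairs form a convex cone, by scaling and orthogonal sums.

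Suppose this cone contains no pair of strictly positive functions. Such pairs form an open convex cone in the supremum norm. The Hahn–Banach theorem then gives nonnegative summable weights $\mu_j,\nu_j$, not all zero, with $\sum(\mu_jA_j+\nu_jB_j)\le0$ for all test pairs.

In (14), take $(\hat X,\hat U)=(\xi,\eta)\,\pi_n(w)$, where $\pi_n$ is a trigonometric polynomial and $|\pi_n|^2$ is the Fejér kernel centered at a given point. Letting $n\to\infty$ shows that $\Phi_{M,N}\le0$ everywhere. This implies (11). If $M\equiv0$, then (11) forces $N\equiv0$, which is excluded. So $s$ is certified, contrary to $s>s^*$.

Hence some test pair has all $A_j,B_j>0$, and in particular $X\ne0$. Repeat it with a period $K$ larger than twice the length of an interval containing the supports of $X,U,Q,V$. For $|j|\le K/2$, the periodic pair has the same $A_j,B_j$ as the original. Lemma 3 applies.

### Proof of statement (b)

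For $s'\in(s^*,s^*+1]$, take the periodic test pair just constructed for stepsize $s'$. Subtract the means of $X$ and $U$, and scale so that $\|\dot X\|=1$. Subtracting the means does not change $A_j,B_j$ for integer $j$. It makes $A_\infty,B_\infty$ their averages over a period, hence nonnegative. So (13) gives $\|U\|\le C$, uniformly in $s'$. The orbit of Lemma 3 therefore satisfies
$$\|\Delta_k\|=1,\qquad\|u^k\|\le C,\qquad\operatorname{dist}(x^1,\mathcal Q)\le C.$$

Run GIPSA on the same problem, from the same initial points, with stepsize $s^*$. The distance $\epsilon_k$ between the two runs obeys
$$\epsilon_0=\epsilon_1=0,\qquad\epsilon_{k+1}\le C(\epsilon_k+\epsilon_{k-1}+s'-s^*).$$
For each $i\ge1$, choose $s'$ so close to $s^*$ that the first $4^i$ increments of the new run have norm at least $1/2$. Translate this example so that $x^1=0$, and scale it by $2^{-i}$. Call the resulting polytopes $\mathcal Q_i$ and $\mathcal X_i$.

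On the Hilbert direct sum of these spaces, let $f(x)=\frac12\sum_i\operatorname{dist}(x_i,\mathcal Q_i)^2$. Let $g$ be the indicator function of $\{x:x_i\in\mathcal X_i\text{ for all }i\}$. Since $0\in\mathcal X_i$ and $\operatorname{dist}(0,\mathcal Q_i)\le C2^{-i}$, Assumption 1 holds with $L=1$. The initial points belong to the direct sum, and GIPSA acts on each block separately. Hence
$$\sum_k\|\Delta_k\|^2\ge\sum_i4^{-i}\cdot4^i\cdot\tfrac14=\infty.\qquad∎$$

**Remark 1.** The cycle in (a) can be reached from $x^0=x^1$ by adding one coordinate, a device used in [15] for smooth problems. Put $u'=\mathbf U_1-\beta\dot{\mathbf X}_1/s$. Replace $\mathcal X$ by $\mathcal X\times\{0\}$. Replace $\mathcal Q$ by the convex hull of $\mathcal Q\times\{1\}$ and $(\mathbf X_1-u',\rho)$.

For large $\rho$, every $(\mathbf U_k,-r)$ with $r\ge1$ is normal at $(\mathbf Q_k,1)$. For large $R$, the vector $(u',R-\rho)$ is normal at the new vertex. Starting from $x^0=x^1=(\mathbf X_1,R)$ then gives $x^k=(\mathbf X_k,0)$ for all $k\ge2$.

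**Remark 2.** Let $p=(\alpha,\beta,s)\in\Omega$. Applied to many periods, (19) excludes nonconstant periodic orbits for constant parameters within $1/J$ of $p$. By (a), $s^*\ge s+1/J$ near $(\alpha,\beta)$. So $\Omega$ is relatively open.

## 7 Proof of Theorem 3

For a given $s$, put $\kappa=\beta-\alpha s$, $h=s-1-\kappa$, and
$$H=sZ-P=w+h+\kappa\bar w.$$
To a multiplier $M$ attach the functions
$$D=-\operatorname{Re}(MH\bar P),\qquad G=MH-\bar MP.$$
Both are linear in the weights of $M$. The next lemma produces the second multiplier from the first.

**Lemma 4.** Let $M\not\equiv0$ be a multiplier with $M(1)=0$. Let $E$ be a real Laurent polynomial with $|E|^2\le4D\operatorname{Re}M$ on the unit circle. Suppose every Fourier coefficient of $G+E$, except that of $w^1$, is nonpositive. Then $s$ is certified.

*Proof.* The function $G+E$ vanishes at $w=1$, so $N=\bar w(G+E)/s$ is a multiplier. Direct substitution gives
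$$s(ZM-wN)=2\operatorname{Re}(M)P-E,\qquad s\operatorname{Re}(\Gamma N)=D+\operatorname{Re}(M)|P|^2-\operatorname{Re}(\bar PE).$$
So the right side of (11) exceeds the left side by $(4D\operatorname{Re}M-|E|^2)/s\ge0$. ∎

For $M_0=1-\bar w$ we have $M_0\bar P=-2t(\bar w-\beta)$. Its attached functions are therefore $D_0=2t\psi(t)$, where
$$\psi(t)=\operatorname{Re}[(\bar w-\beta)H]=2\kappa t^2+(d^2-\gamma s)t+ds=t(d^2+2\beta t)\big(1-s\varrho(t)\big),\tag{23}$$
and
$$G_0=-w^2+(3+\beta)w+(h-2-2\beta)+(\kappa+\beta-h)\bar w-\kappa\bar w^2.\tag{24}$$
We also record that, for $0<\theta<\pi$,
$$\operatorname{Im}(H\bar P)=s(d+2\alpha t)\sin\theta>0.\tag{25}$$

### Proof that $s^*\le\sigma_K$

Let $s=\sigma_K<\infty$ and $\theta=2\pi/K$. On $\mathbb Z/K\mathbb Z$ take $X_k=w^k$ and $U_k=Pw^k/s$. Then $V=0$ and
$$A_j=Ks^{-2}\operatorname{Re}[(1-w^{-j})H\bar P].$$
By (23), $A_1=0$. For $K=2$ there is nothing more to check.

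For $K\ge3$, the equality $A_1=0$ and (25) force $\arg(H\bar P)=\theta/2$. So $A_j$ is a positive multiple of $\cos(\theta/2)-\cos((j-\frac12)\theta)\ge0$. Lemma 3 gives a cycle, and Theorem 1 implies $s^*\le\sigma_K$.

### Proof of statement (a)

Take $s=\sigma_2$. Then
$$\kappa=\frac{\beta-2\alpha}{1+2\alpha}\in(-1,\beta],\qquad s=2+2\kappa,\qquad h=1+\kappa,$$
$$H=(1+w)(1+\kappa\bar w),\qquad\psi(t)=(2-t)\big(d(1+\kappa)-2\kappa t\big).$$
Condition (16) says that $\zeta:=d(1+\kappa)-3\kappa\ge0$. If it fails, then $\psi(3/2)<0$, so $s^*\le\sigma_3<\sigma_2$. Suppose it holds. We certify $s$ by Lemma 4 with $E=0$.

*Case $\kappa\ge0$.* Take $M=M_0+\mu(1-w^2)$ with $\mu=\kappa/(1+2\beta-\kappa\beta)$. Let $D_2,G_2$ be the functions attached to $1-w^2$. From $H\bar P=2i\sin\theta\,(1+\kappa\bar w)(1-\beta w)$ we find
$$D_0=2\sin^2\theta\,[\zeta+\kappa(1+2c)],$$
$$D_2=2\sin^2\theta\,[\zeta-(1+2\beta-\kappa\beta)(1+2c)+\beta(1+2c)^2].$$
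Hence $D=2\sin^2\theta\,[(1+\mu)\zeta+\mu\beta(1+2c)^2]\ge0$. Next,
$$G_0=-w^2+(3+\beta)w-(1+2\beta-\kappa)-d\bar w-\kappa\bar w^2,$$
$$G_2=-w^3-(1+\kappa)w^2+(2-\kappa)w-(\beta-\kappa)-(d-\kappa)\bar w+(1+\beta)\bar w^2-\beta\bar w^3.$$
We have $\kappa\le\beta$ and $\mu(1+\beta)\le\kappa$. Also $\kappa\le d$, because $\zeta\ge0$. So $G=G_0+\mu G_2$ has the required signs.

*Case $\kappa<0$.* Put $r=-\kappa\in(0,1)$ and take the multiplier
$$M=\frac{1-\bar w}{1-r\bar w}=(1-r)\sum_{j\ge1}r^{j-1}(1-w^{-j}).$$
Then $MH=w-\bar w$, so $D=2d\sin^2\theta\ge0$. Expanding $\bar MP=(1-w)^2(1-\beta\bar w)/(1-rw)$ gives
$$G=-d\bar w-\big(1+\beta(2-r)\big)+\big(3-r+\beta(1-r)^2\big)w-(1-r)^2(1-\beta r)\sum_{j\ge2}r^{j-2}w^j.$$
This also has the required signs.

### Proof of statement (b)

Since (16) fails, $\varrho(3/2)>\varrho(2)>0$. Also $\varrho(t)\to-\infty$ as $t\downarrow0$. So $\varrho$ attains its maximum over $(0,2]$ at some $t_0<2$. The numerator of $\varrho$ equals $t-d+\alpha t(2t-2-d)$, which is nonpositive for $t\le d$. Thus $t_0>d$.

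Take $s=1/\varrho(t_0)$. By (23), $\psi$ is nonnegative on $[0,2]$, vanishes at $t_0$, and is positive at $0$. Therefore
$$\psi(t)=2\kappa(t-t_0)^2,\qquad0<\kappa\le\beta<1.$$
Comparing coefficients gives $\gamma s-d^2=4\kappa t_0>0$ and $ds=2\kappa t_0^2$. Eliminating $t_0$,
$$(\gamma^2+8\alpha d)s^2-2d(\gamma d+4\beta)s+d^4=0.$$
Since $\gamma s>d^2$, the number $s^2$ exceeds the product of the two roots. So $s$ is the larger root, which is $S$.

*Lower bound.* Put $c_0=1-t_0$. The relation $\gamma s-d^2=4\kappa t_0$ is equivalent to $h=\beta+\beta\kappa-4\kappa c_0$. Take $M=M_0$ and
$$E=4\kappa t(t-t_0)=\kappa(2-w-\bar w)(2c_0-w-\bar w).$$
Then $|E|^2=16\kappa^2t^2(t-t_0)^2\le16\kappa t^2(t-t_0)^2=4D_0\operatorname{Re}M_0$. By (24),
$$G_0+E=w\big[(1-\kappa)(1-w)+(2+\beta)(1-\kappa)(1-\bar w)+\kappa(2t_0-d)(1-\bar w^2)\big].\tag{26}$$
All three weights are positive. Lemma 4 gives $s^*\ge S$.

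*Upper bound.* By (23) and $\kappa\le\beta$,
$$1-S\varrho(t)=\frac{2\kappa(t-t_0)^2}{t(d^2+2\beta t)}\le\Big(1-\frac{t_0}t\Big)^2.\tag{27}$$
The sequence $t_K$ decreases from $2$ to $0$, and $t_K/t_{K+1}\le3/2$. This is checked directly for $K=2,3,4$. For $K\ge5$ it follows from $t_K/t_{K+1}\le(1+1/K)^2$. So some $t_K$ lies in $[5t_0/6,\,5t_0/4]$. There the right side of (27) is at most $1/25$, whence $s^*\le\sigma_K\le\frac{25}{24}S$.

*Asymptotics.* For fixed $\alpha<1/2$, condition (16) fails when $\beta$ is near $1$, and (17) gives $S\sim8d/(1-2\alpha)^2$. Then $\kappa\to1$ and $t_0^2=dS/(2\kappa)\to0$. We may therefore choose $K$ with $t_K/t_0\to1$. Now (27) gives $s^*/S\to1$.

### Proof of statement (c)

For $\alpha=0$ and $1/3\le\beta<1$, the formulas above give
$$t_0=d\Big(1+\sqrt{(1+\beta)/(2\beta)}\Big).$$
This exceeds $3/2$ at $\beta=1/3$ and tends to $0$ as $\beta\to1$. So there is a base point $(0,\beta_0)$ with $t_0=t_K$. At that point $S=\sigma_K$ and $\kappa=\beta_0$. Take $s=\sigma_K(\alpha,\beta)$. All limits below are as $(\alpha,\beta)$ tends to the base point.

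At $\theta=2\pi/K$, the function $D_0$ vanishes and its derivative tends to zero. The functions $D$ attached to $1-w^{\pm K}$ also vanish there. Their derivatives are $\mp K\operatorname{Im}(H\bar P)$, which stay away from zero by (25). We can thus choose a sign and $\mu\ge0$, with $\mu\to0$, so that $M=M_0+\mu(1-w^{\pm K})$ gives $D$ a double zero there.

Now $D$ is a polynomial in $t$ of bounded degree that vanishes at $t=0$. Hence
$$D=t(t-t_K)^2\Lambda(t),\qquad\Lambda\to4\beta_0\ \text{ uniformly on }[0,2].$$

The polynomial $w^2t(t-t_K)$ in $w$ has degree four and a nonzero constant term. Division therefore gives a unique real Laurent polynomial $Y$ such that $G+t(t-t_K)Y$ lies in the span of $\bar w,1,w,w^2$. This $Y$ depends linearly on $G$.

Put $E=t(t-t_K)Y$. By (26), $Y\to4\beta_0$ uniformly on the circle, and the coefficients of $\bar w$, $1$ and $w^2$ in $G+E$ have negative limits. Since $16\beta_0^2<16\beta_0$, we have $|Y|^2\le4\Lambda$ near the base point. As $\operatorname{Re}M\ge t$, this gives $|E|^2\le4D\operatorname{Re}M$. Lemma 4 certifies $\sigma_K$ on a neighborhood of the base point, so $s^*=\sigma_K$ there. ∎
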